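\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\push}{\operatorname{push}}
\newcommand{\pop}{\operatorname{pop}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\title{Finite determination of the maximal invariant set of discrete-time polynomial systems with constraints active at equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard recursion for the maximal invariant set of a nonlinear system is known to stop when the state converges uniformly to an equilibrium in the interior of the constraint set. We determine when it stops if the constraints are active at equilibria, as in a reference governor without tightening. The dynamics are polynomial, the constraint set is bounded and semialgebraic, and the trajectories starting in its closure converge uniformly to equilibria, which may form a continuum. (A weaker hypothesis, which allows periodic orbits, suffices.) If the Jacobian is nonsingular at the equilibria on the boundary, the recursion fails to stop exactly when a tuple of linear recurrence sequences attached to one of them passes a sign test. For rational data, this gives a terminating algorithm that returns either the exact maximal invariant set or an algebraic certificate that no finite horizon describes it. No convexity, hyperbolicity or linearizing transformation is needed. The condition on the Jacobian cannot be dropped: without it, finite determination is undecidable, even for polynomial contractions constrained to the four-dimensional unit cube.
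\end{abstract}

\section{Introduction}

Invariant sets are the usual means of guaranteeing that a system meets its constraints over an infinite horizon \citep{Bla99}. They supply the terminal constraints of model predictive control \citep{MRRS00} and the admissibility tests of reference governors \citep{GDK17}. The largest one is obtained by imposing the constraints over longer and longer horizons. It is called \emph{finitely determined} when some finite horizon is enough, and in that case the recursion computes it exactly.

For linear systems, finite determination follows from asymptotic stability if the constraint set is compact and has the origin in its interior \citep{GT91}. None of these hypotheses can simply be omitted \citep{AG18}. Several related questions have been settled without them. Spectral conditions characterize when the orbit of a vector spans a polyhedral cone \citep{RR92,FB97}. Escape times from compact semialgebraic sets can be bounded \citep{DLNOW22}. For affine maps with polyhedral constraints, \citet{FGGL26} decide whether some iterate is empty when the eigenvalues are real, and \citet{Gen26} relates the stabilization of a similar sequence of cones to eigenvectors with positive eigenvalues.

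Less is known for nonlinear systems. Exact computations for polynomial dynamics are developed in \citep{HO08,RV17,CKRLG20}, and converging outer approximations in \citep{KHJ14}. \citet{WJO21} compute the exact set under non-convex constraints for linear systems and for systems with a linear equivalent, and they point to general nonlinear systems as an open problem. Their Proposition~3 gives finite determination for stable nonlinear systems with the equilibrium in the interior of the constraint set. This hypothesis excludes common situations. Nonnegativity constraints are active at the origin. In a reference governor the equilibria form a continuum that runs into the boundary, and the usual remedy is to tighten the steady-state constraints, at the price of losing maximality \citep{GT91,GDK17}. We know of no published necessary and sufficient condition for nonlinear systems in these situations.

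This paper gives such a condition and shows that it can be decided. We consider polynomial dynamics and a bounded semialgebraic constraint set. We assume that any trajectory that reaches or crosses the boundary after an infinite past in the closure of this set is periodic, with nonsingular Jacobians. This holds, in particular, if the system converges uniformly to equilibria and is locally invertible at those on the boundary. Theorem~\ref{thm:criterion} characterizes finite determination under these assumptions. For rational data, Theorem~\ref{thm:algorithm} turns the standard recursion into an algorithm that always stops, with either the exact set or a certificate that the recursion would run forever. Theorem~\ref{thm:undecidable} shows that no such algorithm exists if the Jacobian may be singular, even for contractions in dimension four. These results concern decidability, and we give no bound on the running time.

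The main idea is to follow a late constraint violation backwards in time, dividing each constraint by the size of its first few values along the trajectory. The limits are linear recurrence sequences. They retain the nonlinear terms that matter, and the times at which their dominant terms vanish can be ignored. Some of the tools are borrowed. Ascending chains of ideals are standard in polynomial dynamics \citep{NY99}, and division by the generators of such an ideal is familiar from the study of Bautin ideals \citep{FY97}. The analysis of dominant terms on a torus follows \citet{OW14}. The undecidability proof combines the use of Turing machine mortality in \citep{BBKPT01} with logarithmic coordinates measured in a growing unit. The latter device appears in \citep{Pos26}, where positivity along a trajectory of a polynomial map is shown to be undecidable.

Section~\ref{sec:pre} states the problem and the assumptions. Section~\ref{sec:main} derives the condition and the algorithm. Section~\ref{sec:particular} treats two particular classes of systems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:con} lists what remains open.

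We write $\Z_0^+$ and $\Z^+$ for the nonnegative and the positive integers, and $\mathcal I_m=\{1,\dots,m\}$. The closure, interior and boundary of $X$ are $\overline X$, $\operatorname{int}X$ and $\partial X$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The $t$-th iterate of $f$ is $f^t$, and its Jacobian is $Df$. Signs, and powers $\zeta^t$ of vectors, are taken componentwise. For $\kappa\in\Z^M$ we put $\zeta^\kappa=\prod_j\zeta_j^{\kappa_j}$.

\section{Preliminaries}\label{sec:pre}

Consider the system
\begin{align}\label{eq:sys}
x(t+1)=f(x(t)),\qquad t\in\Z_0^+,
\end{align}
where $f:\R^n\to\R^n$ is polynomial. The state must remain in
\begin{align}\label{eq:X}
X=\{x\in\R^n:\ \sgn H(x)\in\Sigma\},
\end{align}
where $H=(H_1,\dots,H_m)$ is a vector of polynomials and $\Sigma\subseteq\{-1,0,1\}^m$. Every semialgebraic set has this form. The standard recursion $O_0=X$, $O_{k+1}=O_k\cap\{x:f(x)\in O_k\}$ produces the sets
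\begin{align}
O_k=\{x:\ f^t(x)\in X,\ 0\le t\le k\}.
\end{align}
Their intersection $O_\infty$ is the maximal constraint admissible invariant set.

\begin{definition}
The set $O_\infty$ is \emph{finitely determined} if $O_\infty=O_k$ for some $k$, or equivalently, if $O_{k+1}=O_k$ for some $k$.
\end{definition}

For $q\in\Z^+$, the \emph{$q$-step pair} is the map $f^q$ with the constraint set $O_{q-1}$. This set has the form (\ref{eq:X}) with the polynomials $H_i\circ f^j$, $i\in\mathcal I_m$, $0\le j<q$. The $k$-th iterate of the $q$-step pair is $O_{q(k+1)-1}$. Hence all these pairs have the same maximal invariant set, and finite determination holds for all of them or for none.

Our assumptions concern the trajectories that can arise as limits of late violations.

\begin{definition}
A \emph{critical past} is a sequence $(z_t)_{t\in\Z_0^+}$ such that $f(z_{t+1})=z_t$ for all $t$, $z_t\in\overline X$ for all $t\ge1$, and $z_0\notin\operatorname{int}X$. Its \emph{end point} is $z_0$.
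\end{definition}

\begin{assumption}\label{ass:bounded}
The set $X$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:periodic}
Every critical past is a periodic sequence.
\end{assumption}

\begin{assumption}\label{ass:regular}
The Jacobian $Df$ is nonsingular at every point of every critical past.
\end{assumption}

Assumption~\ref{ass:periodic} does not restrict the dynamics on compact invariant sets in the interior of $X$. It is implied by the usual stability hypotheses, through the next lemma.

\begin{lemma}\label{lem:uniform}
Suppose that $\|f^{k+1}(x)-f^k(x)\|\to0$ uniformly on $\overline X$. Then the critical pasts are the constant sequences at the equilibria in $\partial X$. In particular, Assumption~\ref{ass:periodic} holds.
\end{lemma}
Proof of Lemma~\ref{lem:uniform}: A critical past satisfies $z_t-z_{t+1}=f^{k+1}(z_{t+k+1})-f^k(z_{t+k+1})$ for every $k$. Letting $k\to\infty$ shows that it is constant. Its value is then an equilibrium in $\overline X\setminus\operatorname{int}X$. The converse is immediate. $\Box$

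\medskip
The lemma applies when $X$ is bounded and $\overline X$ lies in the basin of an asymptotically stable equilibrium. If this equilibrium is interior, as in \citep[Proposition~3]{WJO21}, there is no critical past. The lemma also applies to the prediction model of a reference governor,
\begin{align}\label{eq:rg}
\xi(t+1)=F(\xi(t),v(t)),\qquad v(t+1)=v(t),
\end{align}
when $\xi(t)$ converges to its steady state uniformly over the initial conditions in $\overline X$.

We use four classical results.

\begin{fact}[Tarski--Seidenberg; see \citealp{BPR06}]\label{fact:tarski}
A subset of $\R^n$ defined by a first-order formula in polynomial inequalities with rational coefficients is semialgebraic over $\Q$. It is a union of cells of a cylindrical algebraic decomposition given by polynomials over $\Q$. The truth of such a formula at a point with real algebraic coordinates is decidable.
\end{fact}

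\begin{fact}[see \citealp{Ruiz93,AM69}]\label{fact:noether}
The ring of germs of real analytic functions at a point is a Noetherian local ring. If $\mathfrak m$ is its maximal ideal and $I$ is any ideal, then $I\cap\mathfrak m^d\subseteq\mathfrak mI$ for some $d\ge1$ (Artin--Rees).
\end{fact}

\begin{fact}[Skolem--Mahler--Lech; see \citealp{EPSW03}]\label{fact:sml}
Let $a_1,\dots,a_M$ and $\zeta_1,\dots,\zeta_M$ be nonzero complex numbers, $M\ge1$, such that $\zeta_i/\zeta_j$ is not a root of unity for $i\ne j$. Then $\sum_ja_j\zeta_j^t=0$ for only finitely many $t\in\Z_0^+$.
\end{fact}

For $B\subseteq\Z^M$, let $\mathbb T_B=\{\theta\in\C^M:\ |\theta_j|=1\text{ for all }j,\ \theta^\kappa=1\text{ for all }\kappa\in B\}$.

\begin{fact}[Kronecker; see {\citealp[Theorem~6]{DLNOW22}} and \citealp{Cas57}]\label{fact:kronecker}
Let $\zeta\in\C^M$ have entries of modulus one, and let $B$ generate the group $\{\kappa\in\Z^M:\zeta^\kappa=1\}$. For every $t_0$, the set $\{\zeta^t:t\ge t_0\}$ is dense in $\mathbb T_B$. In particular, $\zeta^s\to(1,\dots,1)$ along some sequence $s\to\infty$.
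\end{fact}

\section{The proposed approach}\label{sec:main}

Finite determination can always be confirmed by running the recursion, so the task is to recognize its failure. We first locate the failure at a periodic point, then describe it by linear recurrences, and finally show that this description can be chosen algebraic.

\subsection{Late violations}

An equilibrium $e$ of $f$ is \emph{regular} if $Df(e)$ is nonsingular. Then $f$ has an analytic local inverse that fixes $e$, and negative powers of $f$ refer to this inverse. If $x_\nu\to e$ and $t\in\Z$ is fixed, then $f^t(x_\nu)$ is defined for large $\nu$ and tends to $e$.

\begin{lemma}\label{lem:late}
Suppose Assumptions~\ref{ass:bounded}--\ref{ass:regular} hold and $O_\infty$ is not finitely determined. Then there are a critical past, with end point $e$ and least period $q_0$, and points $x_\nu\notin X$ converging to $e$, with the following property. For every multiple $q$ of $q_0$, the point $e$ is a regular equilibrium of $f^q$, and for each $t\ge1$,
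\begin{align}\label{eq:late}
(f^q)^{-t}(x_\nu)\in O_{q-1}\quad\text{for all large }\nu.
\end{align}
\end{lemma}
Proof of Lemma~\ref{lem:late}: For each $k$, choose $y_k\in O_k\setminus O_{k+1}$ and put $z_t^k=f^{k+1-t}(y_k)$ for $0\le t\le k+1$. Then $z_t^k\in X$ for $t\ge1$, and $z_0^k\in f(X)\setminus X$. The sets $X$ and $f(X)$ are bounded. A diagonal argument gives a subsequence along which $z_t^k\to z_t$ for every $t$, and the limit is a critical past. Let $x_\nu$ be the points $z_0^k$ along this subsequence.

By Assumption~\ref{ass:periodic}, the limit has a least period $q_0$. Let $q$ be a multiple of $q_0$. By Assumption~\ref{ass:regular} and the chain rule, $e=z_0$ is a regular equilibrium of $f^q$. For fixed $t$, the points $z_0^k,z_q^k,\dots,z_{qt}^k$ all tend to $e$, and $f^q$ maps each of them to the preceding one. Hence $z_{qt}^k=(f^q)^{-t}(z_0^k)$ for large $k$. For $t\ge1$, this point belongs to $O_{qt-1}\subseteq O_{q-1}$. $\Box$

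\subsection{Profiles at a regular equilibrium}

The next constructions are written for $(f,X)$ and apply equally to every $q$-step pair.

By Hilbert's basis theorem, the ideals generated by $H_i,H_i\circ f,\dots,H_i\circ f^j$ stop growing as $j$ increases. We can therefore fix $N\ge1$ and polynomials $g_{ij}$ such that
\begin{align}\label{eq:relation}
H_i\circ f^N=\sum_{j=0}^{N-1}g_{ij}\cdot(H_i\circ f^j),\qquad i\in\mathcal I_m.
\end{align}
For rational data, $N$ and rational $g_{ij}$ are found by ideal membership tests. Put
\[
\Phi_i(x)=\big(H_i(x),H_i(f(x)),\dots,H_i(f^{N-1}(x))\big).
\]
Let $\hat\Phi_i(x)=\Phi_i(x)/\|\Phi_i(x)\|$ if $\Phi_i(x)\neq0$, and $\hat\Phi_i(x)=0$ otherwise. Thus each constraint is measured on its own scale. Define the semialgebraic set
\begin{align}
\mathcal V=\text{closure of }\{(x,\hat\Phi_1(x),\dots,\hat\Phi_m(x)):\ x\notin X\}.
\end{align}

\begin{definition}
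A \emph{profile} at a regular equilibrium $e$ is a tuple $w$ of sequences $w_i:\Z\to\R$, $i\in\mathcal I_m$, that satisfy
\begin{align}\label{eq:rec}
w_i(t+N)=\sum_{j=0}^{N-1}g_{ij}(e)\,w_i(t+j),\qquad t\in\Z,
\end{align}
and whose initial vectors $\mathbf w_i=(w_i(0),\dots,w_i(N-1))$ satisfy $(e,\mathbf w_1,\dots,\mathbf w_m)\in\mathcal V$. A sequence of points $x_\nu\notin X$ \emph{generates} the profile if $x_\nu\to e$ and $\hat\Phi_i(x_\nu)\to\mathbf w_i$ for all $i$.
\end{definition}

Every profile has a generating sequence, by the definition of $\mathcal V$. Since (\ref{eq:rec}) holds on all of $\Z$, zero roots of its characteristic polynomial can be removed by shifting the index. Hence $w_i$ is determined by $\mathbf w_i$ and has a unique expansion
\begin{align}\label{eq:expansion}
w_i(t)=\sum_{\lambda\in\Lambda_i}P_{i\lambda}(t)\lambda^t,
\end{align}
with a finite set $\Lambda_i\subset\C\setminus\{0\}$ of \emph{bases} and nonzero polynomials $P_{i\lambda}$. Such an expansion solves a recurrence with constant coefficients exactly when each $\lambda$ is a characteristic root of multiplicity greater than $\deg P_{i\lambda}$.

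A profile is defined from $N$ forward steps. The following lemma shows that it also controls any fixed number of backward steps.

\begin{lemma}\label{lem:profile}
Let $e$ be a regular equilibrium. Suppose that $x_\nu\notin X$, that $x_\nu\to e$, and that $\hat\Phi_i(x_\nu)$ converges for every $i$. Then $(x_\nu)$ generates a unique profile $w$, with the following properties.\\
(i) Let $i\in\mathcal I_m$ and $t\in\Z$. If $w_i(t)\ne0$, or if $w_i\equiv0$, then $\sgn H_i(f^t(x_\nu))=\sgn w_i(t)$ for all large $\nu$.\\
(ii) Every base of $w_i$ is a product, possibly empty and possibly with repetitions, of eigenvalues of $Df(e)$.
\end{lemma}
Proof of Lemma~\ref{lem:profile}: Uniqueness was noted above. Fix $i$ and drop it from the notation. Let $R$ be the ring of real analytic germs at $e$, with maximal ideal $\mathfrak m$. Since $e$ is regular, $U\varphi=\varphi\circ f$ defines an automorphism of $R$. Let $I$ be the ideal generated by $H,UH,\dots,U^{N-1}H$. By (\ref{eq:relation}), $UI\subseteq I$, so
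\[
I\subseteq U^{-1}I\subseteq U^{-2}I\subseteq\cdots .
\]
By Fact~\ref{fact:noether}, $U^{-j}I=U^{-j-1}I$ for some $j$. Applying $U^{j+1}$ gives $UI=I$. Consequently $U^tH\in I$ for every $t\in\Z$.

The norm of $\hat\Phi$ takes only the values $0$ and $1$. If $\hat\Phi(x_\nu)\to0$, then $\Phi(x_\nu)=0$ for large $\nu$. Each germ in $I$ then vanishes at $x_\nu$ for large $\nu$, and $w\equiv0$ has the required properties.

Otherwise $\Phi(x_\nu)\ne0$ for large $\nu$. Writing a germ $\varphi\in I$ in terms of the generators shows that the limit
\[
\mathcal L(\varphi)=\lim_{\nu\to\infty}\frac{\varphi(x_\nu)}{\|\Phi(x_\nu)\|}
\]
exists. The functional $\mathcal L$ is linear and satisfies $\mathcal L(a\varphi)=a(e)\mathcal L(\varphi)$ for $a\in R$. In particular, it vanishes on $\mathfrak mI$. Put $w(t)=\mathcal L(U^tH)$. The initial vector of $w$ is $\lim\hat\Phi(x_\nu)$. Applying $U^t$ and then $\mathcal L$ to (\ref{eq:relation}) gives (\ref{eq:rec}), because $(U^tg_j)(e)=g_j(e)$. Property (i) follows from the definition of $\mathcal L$.

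For (ii), choose $d$ with $I\cap\mathfrak m^d\subseteq\mathfrak mI$. Let $\pi$ be the characteristic polynomial of $U$ on the finite-dimensional space $R/\mathfrak m^d$. For every $t\in\Z$, the germ $\pi(U)U^tH$ lies in $I\cap\mathfrak m^d$, so $\mathcal L$ annihilates it. Thus $w$ solves the recurrence with characteristic polynomial $\pi$, and its bases are roots of $\pi$. In the basis of monomials in $x-e$ ordered by degree, $U$ is block triangular. Its diagonal blocks are the actions of $Df(e)$ on homogeneous polynomials of degrees $0,\dots,d-1$. The eigenvalues of these blocks are products of eigenvalues of $Df(e)$. $\Box$

\subsection{A necessary and sufficient condition}

Only the behaviour of a profile in the remote past will matter. Suppose $w_i\not\equiv0$. Let $r_i$ be the smallest modulus of its bases, let $d_i$ be the largest degree of $P_{i\lambda}$ with $|\lambda|=r_i$, and let $\Lambda_i^*$ consist of the bases that attain both values. As $t\to+\infty$,
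\begin{align}\label{eq:leading}
w_i(-t)=r_i^{-t}\,t^{d_i}\big(\ell_i(t)+o(1)\big),\qquad
\ell_i(t)=\sum_{\lambda\in\Lambda_i^*}a_{i\lambda}\zeta_{i\lambda}^t.
\end{align}
Here $\zeta_{i\lambda}=r_i/\lambda$ has modulus one, and $a_{i\lambda}$ is $(-1)^{d_i}$ times the leading coefficient of $P_{i\lambda}$. The sequence $\ell_i$ is real, because (\ref{eq:expansion}) is invariant under conjugation. If $w_i\equiv0$, put $\ell_i\equiv0$. Write $\ell=(\ell_1,\dots,\ell_m)$ and collect all the $\zeta_{i\lambda}$ in a vector $\zeta\in\C^M$. A time $t\in\Z_0^+$ is \emph{generic} if $\ell_i(t)\neq0$ for every $i$ with $w_i\not\equiv0$.

\begin{definition}
An \emph{obstruction} is a profile such that\\
(O1) no quotient of two distinct bases of the same $w_i$ is a root of unity;\\
(O2) $\sgn\ell(t)\in\Sigma$ at every generic time $t$.
\end{definition}

Informally, an obstruction is a limit of constraint violations whose remote past is admissible to leading order.

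\begin{lemma}\label{lem:shift}
Let $(x_\nu)$ generate a profile, and let $J$ be a finite set of generic times. There is $s\ge1$ such that, for all large $\nu$,
\[
\sgn H(f^{-t-s}(x_\nu))=\sgn\ell(t),\qquad t\in J.
\]
\end{lemma}
Proof of Lemma~\ref{lem:shift}: Let $s\to\infty$ along a sequence with $\zeta^s\to(1,\dots,1)$, which exists by Fact~\ref{fact:kronecker}. If $w_i\not\equiv0$ and $t\in J$, then (\ref{eq:leading}) gives
\[
r_i^{t+s}(t+s)^{-d_i}\,w_i(-t-s)\to\ell_i(t)\neq0.
\]
Fix $s$ so large that all these numbers have the signs of their limits. Now apply Lemma~\ref{lem:profile}(i), which also covers the indices with $w_i\equiv0$. $\Box$

\begin{theorem}\label{thm:criterion}
Consider System (\ref{eq:sys}) with the constraint set (\ref{eq:X}).\\
(a) If some $q$-step pair has an obstruction, then $O_\infty$ is not finitely determined.\\
(b) Suppose Assumptions~\ref{ass:bounded}--\ref{ass:regular} hold. If $O_\infty$ is not finitely determined, then some $q$-step pair has an obstruction at the end point of a critical past.
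\end{theorem}
Proof of Theorem~\ref{thm:criterion}: (a) Passing to the $q$-step pair does not affect finite determination, so we may take $q=1$. Let $(x_\nu)$ generate the obstruction. By (O1) and Fact~\ref{fact:sml}, all but finitely many times are generic. Given $k$, choose a set $J=\{t_0,\dots,t_0+k\}$ of generic times. By Lemma~\ref{lem:shift} and (O2), there are $s$ and $\nu$ such that $f^{-t-s}(x_\nu)\in X$ for all $t\in J$. The point $f^{-t_0-k-s}(x_\nu)$ therefore lies in $O_k$. It does not lie in $O_\infty$, because its trajectory reaches $x_\nu\notin X$. Hence $O_k\ne O_\infty$ for every $k$.

(b) Take $e$, $q_0$ and $(x_\nu)$ from Lemma~\ref{lem:late}. The eigenvalues of $Df^{q_0}(e)$ generate a finitely generated multiplicative group $\Gamma\subset\C\setminus\{0\}$. Its torsion subgroup has some finite order $q_1$, and the subgroup $\Gamma^{q_1}$ of $q_1$-th powers is torsion-free. Put $q=q_0q_1$. The eigenvalues of $Df^q(e)$ lie in $\Gamma^{q_1}$.

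The points $x_\nu$ are outside $O_{q-1}$. By Lemma~\ref{lem:profile}, a subsequence generates a profile of the $q$-step pair, and its bases lie in $\Gamma^{q_1}$. This proves (O1). For a generic time $t$, Lemma~\ref{lem:shift} gives $s\ge1$ such that $\sgn\ell(t)$ is the sign vector of the constraints of the $q$-step pair at $(f^q)^{-t-s}(x_\nu)$, for large $\nu$. This point is in $O_{q-1}$ by (\ref{eq:late}), which proves (O2). $\Box$

\subsection{Algebraic certificates}

From now on in this section, $f$ and $H$ have rational coefficients. Theorem~\ref{thm:criterion} is not yet an algorithm. Along a continuum of equilibria, the eigenvalues and their multiplicative relations vary, and the obstruction found in the proof may be transcendental. We show that it can be replaced by a finite object.

For a profile and $\theta\in\C^M$, put $L_i(\theta)=\operatorname{Re}\sum_{\lambda\in\Lambda_i^*}a_{i\lambda}\theta_{i\lambda}$, with $L_i=0$ if $w_i\equiv0$. Then $\ell(t)=L(\zeta^t)$.

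\begin{definition}
A \emph{certificate} consists of a point $e$, expansions (\ref{eq:expansion}), and a finite set $B\subset\Z^M$. The coordinates of $e$, the bases and the coefficients are algebraic numbers, and\\
(C1) $e$ is a regular equilibrium and $w$ is a profile at $e$;\\
(C2) $\zeta\in\mathbb T_B$, and $\sgn L(\theta)\in\Sigma$ for every $\theta\in\mathbb T_B$ such that $L_i(\theta)\ne0$ whenever $w_i\not\equiv0$;\\
(C3) condition (O1) holds.
\end{definition}

\begin{lemma}\label{lem:certificate}
A pair with rational data has an obstruction if and only if it has a certificate. It is decidable whether given data form a certificate.
\end{lemma}
Proof of Lemma~\ref{lem:certificate}: If $\zeta\in\mathbb T_B$, then $\zeta^t\in\mathbb T_B$ for all $t$. Thus (C2) implies (O2), and every certificate is an obstruction.

The \emph{shape} of the data consists of $B$, the number of bases of each $w_i$, the degrees of the $P_{i\lambda}$, and the list of the bases of least modulus. Fix a shape, and collect $e$ and the real and imaginary parts of the bases and coefficients in a real vector $y$. The set $S$ of vectors that have this shape and satisfy (C1) and (C2) is defined by an explicit first-order formula over $\Q$. Indeed, (\ref{eq:rec}) amounts to finitely many conditions on multiplicities of roots. A solution of (\ref{eq:rec}) is real as soon as its initial vector is real, since its imaginary part is also a solution. The shape, membership in $\mathcal V$, regularity of $e$ and (C2) are all first-order conditions. By Fact~\ref{fact:tarski}, (C1) and (C2) can be checked on algebraic data. So can (C3), because there are only finitely many roots of unity of a given degree and they can be listed.

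Now take an obstruction, and let $B$ be a finite generating set of the multiplicative relations of its vector $\zeta$. Let $\theta$ be as in (C2). By Fact~\ref{fact:kronecker}, there is $t\ge0$ with $\zeta^t$ so close to $\theta$ that $\sgn\ell(t)=\sgn L(\theta)$. This time is generic, so (O2) implies (C2). The obstruction is thus a point $y^*$ of one of the sets $S$, and it satisfies (C3).

There is an integer $D$ such that the points whose coordinates generate a number field of degree at most $D$ are dense in $S$. To see this, take a cylindrical algebraic decomposition over $\Q$ adapted to $S$. In a cell, once the preceding coordinates are fixed, the next coordinate either ranges over an open interval or is a root of a nonzero polynomial obtained by substitution in one of finitely many fixed polynomials. The end points and the roots depend continuously on the preceding coordinates. Choosing rational values in the intervals gives a dense subset of the cell, and each coordinate enlarges the field by a bounded degree.

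At these points, a quotient of two bases has degree at most $2D$. The set $Z$ of roots of unity of degree at most $2D$ is finite. At $y^*$, no quotient of distinct bases of the same $w_i$ lies in $Z$, and by continuity the same holds near $y^*$. A point of $S$ of degree at most $D$ that is close enough to $y^*$ therefore satisfies (C3), and it is a certificate. $\Box$

\medskip
A \emph{candidate} is an integer $q\ge1$ together with data of the above kind for the $q$-step pair. Candidates are finite objects, so they can be effectively enumerated. Algorithm~\ref{alg} adds a search through them to the standard recursion.

\begin{algorithm}[h]
\caption{Computation of $O_\infty$ with a two-sided stopping test}\label{alg}
\textbf{Input}: $f$, $H$ and $\Sigma$, with rational coefficients\\
\textbf{Output}: $O_\infty$, or a certificate that it is not finitely determined
\begin{algorithmic}[1]
\STATE \textit{Initialization}: put $k=0$ and $O_0=X$.
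\STATE Form $O_{k+1}$. Decide by Fact~\ref{fact:tarski} whether $O_{k+1}=O_k$. If so, return $O_k$.
\STATE Take the $k$-th candidate and compute (\ref{eq:relation}) for its $q$-step pair. If the candidate is a certificate for this pair, return it.
\STATE Increase $k$ by one and go back to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Let $f$ and $H$ have rational coefficients. Whenever Algorithm~\ref{alg} stops, its output is correct. If Assumptions~\ref{ass:bounded}--\ref{ass:regular} hold, it stops after finitely many steps. In particular, finite determination is decidable for the systems that satisfy these assumptions.
\end{theorem}
Proof of Theorem~\ref{thm:algorithm}: If $O_{k+1}=O_k$, then $O_k=O_\infty$. If a certificate is returned, then $O_\infty$ is not finitely determined, by Lemma~\ref{lem:certificate} and Theorem~\ref{thm:criterion}(a). If $O_\infty$ is finitely determined, Step~2 eventually succeeds. If it is not and the assumptions hold, Theorem~\ref{thm:criterion}(b) and Lemma~\ref{lem:certificate} provide a certificate, which Step~3 eventually reaches. $\Box$

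\medskip
The assumptions are used only for termination, so they need not be verified in order to trust an output.

\section{Particular nonlinear systems}\label{sec:particular}

We examine a class of systems for which the linearization usually gives the answer, and a class for which no algorithm can give it.

\subsection{Systems with one smooth active constraint}

The next test is a nonlinear counterpart of the spectral conditions of \citet{RR92} and \citet{FB97}. It is proved in the appendix.

\begin{proposition}\label{prop:first}
Suppose Assumptions~\ref{ass:bounded} and \ref{ass:regular} hold and every critical past is constant. Suppose that near each equilibrium $e\in\partial X$, the set $X$ coincides with $\{x:H_e(x)\le0\}$ for a polynomial $H_e$, and that the pair $(\nabla H_e(e)^T,Df(e))$ is observable.\\
(i) If, at every such $e$, each positive eigenvalue of $Df(e)$ is simple and exceeds the moduli of all other eigenvalues, then $O_\infty$ is finitely determined.\\
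(ii) If, at some such $e$, a positive eigenvalue is multiple or smaller than the spectral radius, then $O_\infty$ is not finitely determined.
\end{proposition}

Suppose that System (\ref{eq:rg}) meets these hypotheses, that the reference is scalar, and that $\partial F/\partial\xi$ is Schur stable at the equilibria in $\partial X$. Then $1$ is a simple dominant eigenvalue at each of them. Hence the untightened set is finitely determined if and only if none of these matrices $\partial F/\partial\xi$ has an eigenvalue in $(0,1)$.

\subsection{Systems with a singular equilibrium}

Let $X=[0,1]^4$. Let $\mathcal F$ be the class of homogeneous polynomial maps $f:\R^4\to\R^4$ with rational coefficients, with $f(0)=0$, and with Lipschitz constant at most $1/2$ on $[-1,1]^4$ in the maximum norm. By Lemma~\ref{lem:uniform}, these systems satisfy Assumptions~\ref{ass:bounded} and \ref{ass:periodic}. We associate a map in $\mathcal F$ with each Turing machine, and conclude that Theorem~\ref{thm:algorithm} fails without Assumption~\ref{ass:regular}.

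Our machines have a two-way infinite tape. In each step they write a symbol and move left or right. A machine is \emph{mortal} if it halts from every state and every tape content, finite or not.

\begin{fact}[\citealp{Hoo66}]\label{fact:hooper}
Mortality of Turing machines is undecidable.
\end{fact}

By compactness of the space of configurations, the runs of a mortal machine have bounded length. In particular, mortality can be confirmed by a finite search.

We first encode the machine in the plane, much as in \citep{BBKPT01}. Name the tape symbols $2,4,\dots,2\sigma$ and put $b=8\sigma+1$. A \emph{mode} is a state together with the scanned symbol. Label the modes by distinct multiples $\mu$ of $2b$, with the label $0$ for the initial state scanning a blank. A configuration consists of a mode and the words $\omega_1,\omega_2$ to the left and right of the head, read outwards. In a \emph{finite} configuration these are finite words, understood to be followed by blanks. Its code is
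\[
\hat p=(\mu+[\omega_1],[\omega_2]),\qquad [s_0s_1\cdots s_{h-1}]=\textstyle\sum_js_jb^{-j}.
\]
Distances in the plane are taken in the maximum norm. The code is within $1/4$ of the \emph{centre} $c=(\mu+a_1,a_2)\in2\Z^2$, where $a_i$ is the first letter of $\omega_i$, or $0$ if $\omega_i$ is empty. The centre determines $\mu$, $a_1$ and $a_2$. Let $G$ be the finite set of centres with a non-halting mode. We ignore the trivial machines with $G=\emptyset$.

For a symbol $a$, put $\push_a(y)=a+y/b$ and $\pop_a(y)=b(y-a)$. Put also $\pop_0(y)=0$. For $c=(\mu+a_1,a_2)\in G$, let $a$ be the symbol written in mode $\mu$, and define
\[
T_c(\mu+y_1,y_2)=
\begin{cases}
(\mu'+\push_a(y_1),\ \pop_{a_2}(y_2))&\text{for a move to the right},\\
(\mu'+\pop_{a_1}(y_1),\ \push_a(y_2))&\text{for a move to the left},
\end{cases}
\]
where the next mode $\mu'$ is determined by $c$. The map $T_c$ sends the code of a finite configuration with centre $c$ to the code of its successor. The affine map $bT_c$ has integer coefficients.

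Next we build the polynomial map. Let $C$ bound $b\|T_{c'}(p)-T_c(p)\|_\infty$ for $c,c'\in G$ and $\|p-c\|_\infty\le1/2$. Choose integers $E\ge\max\{4,1+C/2\}$ and $K\ge\max\{4|G|,32b\}$. For $x$ in the open positive orthant, put
\[
\tau=K+x_3/x_4,\qquad p=\big(\log_\tau(x_1/x_4),\ \log_\tau(x_2/x_4)\big).
\]
If $\alpha$ is affine with integer coefficients, then $\tau^{\alpha(p)}$ is a product of integer powers of $\tau$, $x_1/x_4$ and $x_2/x_4$. The following are therefore rational functions of $x$, homogeneous of degree zero:
\[
W_c=\tau^{E(2c^Tp-\|c\|^2)}\ \ (c\in\Z^2),\qquad
u_i=\frac{\sum_{c\in G}W_c\,\tau^{b(T_c(p))_i}}{\sum_{c\in G}W_c},\qquad
\gamma=\sum_{c\in G}\Big(W_c-\sum_{c'\sim c}W_{c'}\Big).
\]
Here $c'\sim c$ runs over the four nearest neighbours of $c$ in $\Z^2$. Let $\Delta$ be a homogeneous polynomial with rational coefficients, positive on the open orthant, that clears the denominators of $\gamma\cdot(u_1,u_2,\tau^b-K,1)$. Define
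\begin{align}\label{eq:map}
f(x)=\eta\,x_1x_2x_3x_4\,\Delta\,\gamma\cdot(u_1,\ u_2,\ \tau^b-K,\ 1).
\end{align}
This is a homogeneous polynomial map with $Df(0)=0$. From its coefficients we compute a rational $\eta>0$ small enough that $f\in\mathcal F$.

A point with a zero coordinate is sent to the origin. A point of $(0,1]^4$ is sent into $(0,1]^4$, to the origin, or out of $X$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$.

\begin{lemma}\label{lem:step}
Let $x\in(0,1]^4$.\\
(i) If $\gamma\ge0$, then $p$ is within $1/2$ of some $c\in G$.\\
(ii) If $p$ is within $3/8$ of some $c\in G$, then $\gamma>0$.\\
(iii) If $\gamma>0$ and $c$ is as in (i), the values at $f(x)$ satisfy $\tau^+=\tau^b$ and $\|p^+-T_c(p)\|_\infty\le1/\tau$.
\end{lemma}
Proof of Lemma~\ref{lem:step}: For $d\in\Z^2$ we have $W_{c+d}/W_c=\tau^{-E\psi(d)}$, where $\psi(d)=\|d\|^2-2d^T(p-c)$.

(i) Some summand of $\gamma$ is nonnegative. For that $c$, we have $\psi(d)\ge0$ for the four unit vectors $d$. This says that $\|p-c\|_\infty\le1/2$.

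(ii) Here $\psi(d)\ge1/4$ for all $d\ne0$. Each of the $4|G|$ subtracted terms has an index with an odd coordinate, hence different from $c$. Each is therefore at most $W_c/\tau$, and $\tau>4|G|$.

(iii) The value of $\tau^+$ is read from (\ref{eq:map}). For nonzero $d\in2\Z^2$ we have $\psi(d)\ge2$. Hence
\[
u_i=\tau^{b(T_c(p))_i}\,\frac{1+\delta_1}{1+\delta_2},\qquad 0\le\delta_1,\delta_2\le|G|\tau^{C-2E}\le1/\tau.
\]
The claim follows from $p_i^+=\ln u_i/(b\ln\tau)$ and $b\ln\tau\ge1$. $\Box$

\begin{lemma}\label{lem:simulation}
Let $\hat p$ be the code of a finite configuration whose words have length at most $h$. Let $x\in(0,1]^4$ satisfy $\|p-\hat p\|_\infty\le b^{-h}/16$ and $\tau\ge32b^{h+1}$. If the run from this configuration is infinite, then $x\in O_\infty$. If it halts after exactly $k$ steps, then $x\in O_k\setminus O_{k+1}$. Such a point $x$ exists for every finite configuration.
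\end{lemma}
Proof of Lemma~\ref{lem:simulation}: Let $\hat p(t)$ be the code after $t$ steps, and let $h_i(t)\le h+t$ be the length of its $i$-th word. Put $\epsilon_i(t)=b^{h_i(t)}|p_i(t)-\hat p_i(t)|$, so that $\epsilon_i(0)\le1/16$. As long as $\epsilon_1(t),\epsilon_2(t)\le1/8$, the point $p(t)$ is within $3/8$ of the current centre $c$.

If $c\in G$, then $\gamma>0$ by Lemma~\ref{lem:step}(ii). The map $T_c$ does not increase the weighted errors: a push divides the error by $b$ and adds a letter, a pop multiplies it by $b$ and removes a letter, and $\pop_0$ cancels it. Also $\tau(t)\ge32b^{h+1}(2b)^t$. Lemma~\ref{lem:step}(iii) thus gives
\[
\epsilon_i(t+1)\le\epsilon_i(t)+b^{h+t+1}/\tau(t)\le\epsilon_i(t)+2^{-t}/32.
\]
By induction, $\epsilon_i(t)\le1/8$ and $x(t)\in(0,1]^4$ throughout the run.

If $c\notin G$, the machine halts, and $p(t)$ is at distance at least $2-3/8$ from $G$. Then $\gamma<0$ by Lemma~\ref{lem:step}(i), and $x(t+1)\notin X$.

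For the last claim, take a small positive multiple of $(\tau^{\hat p_1},\tau^{\hat p_2},\tau-K,1)$ with $\tau$ large. $\Box$

\medskip
Finite determination also depends on the points that are not close to any code. The next lemma controls all of them.

\begin{lemma}\label{lem:mortal}
If the machine is mortal, then $O_\infty$ is finitely determined.
\end{lemma}
Proof of Lemma~\ref{lem:mortal}: Assign an infinite word $\omega(y)$ to every real $y$ as follows. If $|y-a|\le1/2$ for a symbol $a$, then $\omega(y)$ is $a$ followed by $\omega(\pop_a(y))$. Otherwise it consists of blanks. For $|y|\le b/2$, the word $\omega(\push_a(y))$ is $a$ followed by $\omega(y)$.

To a point $p$ within $1/2$ of a centre $c=(\mu+a_1,a_2)\in G$, assign the configuration $(\mu,\omega(p_1-\mu),\omega(p_2))$. Note that $|p_1-\mu|$ and $|p_2|$ are at most $b/2$. The first coordinate of $T_c(p)$ is within $b/2$ of $\mu'$. Since labels are at least $2b$ apart, if $T_c(p)$ is again within $1/2$ of a centre in $G$, this centre has mode $\mu'$. By the rules above, the configuration assigned to $T_c(p)$ is then the successor of the one assigned to $p$.

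Suppose that every run has at most $k$ steps. Then there are no points $p(0),\dots,p(k)$, within $1/2$ of centres $c(0),\dots,c(k)\in G$, such that $p(t+1)=T_{c(t)}(p(t))$ for all $t<k$. By compactness, this remains true if errors up to some $\delta>0$ are allowed in these equations.

Choose $t_0$ with $K^{-b^{t_0}}\le\delta$, and put $k'=t_0+k+1$. If a trajectory stayed in $(0,1]^4$ at the times $0,\dots,k'$, Lemma~\ref{lem:step}(i) and (iii) would make $p(t_0),\dots,p(t_0+k)$ such a sequence. Hence every trajectory from $O_{k'}$ has a zero coordinate by time $k'$, and stays at the origin afterwards. Thus $O_{k'}=O_\infty$. $\Box$

\begin{theorem}\label{thm:undecidable}
Let $X=[0,1]^4$.\\
(a) No algorithm decides, given $f\in\mathcal F$, whether $O_\infty$ is finitely determined.\\
(b) Fix a rational $\varepsilon\in(0,1)$. No algorithm distinguishes the maps $f\in\mathcal F$ with $[\varepsilon,1]^4\subseteq O_\infty$ from those with $[\varepsilon,1]^4\cap O_\infty=\emptyset$.
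\end{theorem}
Proof of Theorem~\ref{thm:undecidable}: (a) We use such an algorithm to decide mortality. Given a machine, add a new symbol on which every state halts. This does not affect mortality. Form the map (\ref{eq:map}). If $O_\infty$ is not finitely determined, the machine is not mortal, by Lemma~\ref{lem:mortal}.

Suppose $O_\infty$ is finitely determined. A halting run reads finitely many cells, so it can be started from a finite configuration. Lemma~\ref{lem:simulation} then shows that halting runs have bounded length. Consequently no run visits infinitely many cells: otherwise, placing the new symbol on cells first visited later and later would give arbitrarily long halting runs. So either the machine is mortal, or some run cycles within a finite segment of the tape. Each alternative can be confirmed by a finite search, and running both searches decides mortality. This contradicts Fact~\ref{fact:hooper}.

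(b) Choose in addition $K\ge\varepsilon^{-16}$. Every $x\in[\varepsilon,1]^4$ then has $\|p\|_\infty\le1/16$. Lemma~\ref{lem:simulation} applies with $h=0$ and $\hat p=0$, the code of the initial configuration on a blank tape. The first case occurs if this run is infinite, and the second if it halts. Distinguishing them would solve the halting problem. $\Box$

\section{Illustrative examples}\label{sec:examples}

\begin{example}\rm
Consider the reference governor model (\ref{eq:rg}) with scalar $\xi$ and $v$, where
\[
F(\xi,v)=v+(\xi-v)\Big(a+\frac v4+\frac{\xi-v}8\Big),\qquad X=\{(\xi,v):\xi^2+v^2\le1\}.
\]
Let $|a|\le1/2$ and $|a|\ne\sqrt2/8$. Along trajectories from $X$, the error $|\xi-v|$ contracts by a factor of at most $3/4+\sqrt2/8<1$, so Lemma~\ref{lem:uniform} applies. The equilibria in $\partial X$ are $\pm(1,1)/\sqrt2$. The eigenvalues there are $1$ and $a\pm\sqrt2/8$, and both modes are observable. By Proposition~\ref{prop:first}, the untightened set is finitely determined exactly when $a<-\sqrt2/8$.
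\end{example}

\begin{example}\rm
In general, no fixed number of derivatives at the equilibrium gives the answer. Let $X=[0,1]^2$, $d\ge2$, and
\[
f_\pm(x)=\Big(\frac{x_2}2,\ \frac{x_1}2\pm\frac{x_2^d}4\Big).
\]
Both maps satisfy $\|f_\pm(x)\|_\infty\le\frac34\|x\|_\infty$ on $[-1,1]^2$ and have the eigenvalues $\pm1/2$ at the origin. Assumptions~\ref{ass:bounded}--\ref{ass:regular} therefore hold. For $f_+$, the set $X$ is invariant. For $f_-$, take $x=(-s^d,s)\notin X$. As $s\downarrow0$,
\[
f_-^{-2t}(x)=\big(a_ts^d+o(s^d),\ 4^ts+o(s)\big),\qquad
f_-^{-2t-1}(x)=\big(2\cdot4^ts+o(s),\ 2a_ts^d+o(s^d)\big),
\]
where $a_0=-1$ and $a_t=4a_{t-1}+4^{dt}/2$. Since $a_t>0$ for $t\ge1$, trajectories can remain in $X$ arbitrarily long before leaving it. So $O_\infty$ is not finitely determined for $f_-$, although the two maps agree up to order $d-1$. The quotient of the eigenvalues is $-1$, and the sequence $a_t$ appears in a profile of the two-step pair.
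\end{example}

\begin{example}\rm
A continuum of equilibria cannot be treated one reference at a time. Identify $\R^4$ with $\C^2$ and let
\[
f(y,v)=(vy/2,\ v),\qquad X=\{(y,v):\ |y|\le1,\ v\in\mathcal A,\ \operatorname{Re}y\le|y|\cos\beta\}.
\]
Here $\mathcal A$ is a closed arc of the unit circle of positive length, $0<\beta<\pi$, and $\pi/\beta\notin\Z$. Assumptions~\ref{ass:bounded}--\ref{ass:regular} hold. For $y\neq0$, the last constraint requires $\arg y\notin(-\beta,\beta)$. For each frozen $v$, the maximal invariant set is finitely determined, since the argument either is periodic or enters this interval within a bounded time.

The full set, however, is finitely determined if and only if $\mathcal A$ contains no root of unity of order less than $\pi/\beta$. If there is none, every orbit of the argument meets $(-\beta,\beta)$, and compactness bounds the time uniformly in $v$. If there is one, one of its orbits avoids $[-\beta,\beta]$. Nearby references that are not roots of unity then produce arbitrarily late violations. As $\beta$ decreases, roots of unity of arbitrarily high order affect the answer.
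\end{example}

\section{Conclusions}\label{sec:con}

For polynomial systems with bounded semialgebraic constraints whose critical pasts are periodic and have nonsingular Jacobians, we have characterized finite determination of the maximal invariant set. For rational data, the standard recursion can be completed to an algorithm that always stops. This covers constraints that are active at a stable equilibrium and uniformly convergent reference governor models without tightening, provided the system is locally invertible at the boundary equilibria. Without this proviso, the problem is undecidable for contractions in dimension four.

Several questions remain. We have no complexity bound for Algorithm~\ref{alg}. A certificate rules out every finite horizon, but it does not rule out other finite descriptions of $O_\infty$. Finally, our results leave open the singular case in low dimension and the case of a simple zero eigenvalue.

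\appendix
\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:first}}

For an equilibrium $e\in\partial X$, write $A=Df(e)$ and $c=\nabla H_e(e)$. The matrix $A$ is nonsingular, and $H_e(e)=0$.

(i) Suppose that $O_\infty$ is not finitely determined, and take $e$ and $(x_\nu)$ from Lemma~\ref{lem:late}, with $q=1$. Since $e\in X$, we have $x_\nu\ne e$. Along a subsequence, $(x_\nu-e)/\|x_\nu-e\|$ tends to a unit vector $y$. For every $t\in\Z$,
\[
w(t):=c^TA^ty=\lim_{\nu\to\infty}\frac{H_e(f^t(x_\nu))}{\|x_\nu-e\|}.
\]
Hence $w(0)\ge0$, and $w(-t)\le0$ for $t\ge1$. By observability, $w\not\equiv0$.

Let $\ell$ be the leading part of $w$, as in (\ref{eq:leading}). The limit used in the proof of Lemma~\ref{lem:shift} shows that $\ell(t)\le0$ for all $t\ge0$. The Ces\`aro mean of $\ell^2$ is $\sum|a_\lambda|^2>0$, and $\ell^2\le-\ell\cdot\sup|\ell|$. So the mean of $\ell$ is negative, which forces $\zeta_\lambda=1$ for some $\lambda$. Thus a base of $w$ of least modulus is a positive eigenvalue $r$ of $A$. By hypothesis, $r$ is simple and all other eigenvalues have smaller modulus. Therefore $w(t)=ar^t$ with $a\ne0$, which contradicts $w(0)\ge0\ge w(-1)$.

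(ii) Let $r>0$ be the eigenvalue in question. If it is multiple, put $w(t)=(1+t)r^t$. Otherwise take an eigenvalue $\lambda$ with $|\lambda|>r$ and put $w(t)=2\operatorname{Re}\lambda^t-r^t$. In both cases $w(0)>0$, and there is $t_0\ge1$ such that $w(-t)<0$ for all $t\ge t_0$.

The sequence $w$ solves the recurrence given by the characteristic polynomial of $A$. By observability, $w(t)=c^TA^ty$ for some $y\in\R^n$. Given $k$, put $x=e+sy$ with $s>0$ small. For each fixed $t$ we have $H_e(f^t(x))=s\,w(t)+o(s)$. Hence $x\notin X$, while $f^{-t}(x)\in X$ for $t_0\le t\le t_0+k$. It follows that $f^{-t_0-k}(x)\in O_k\setminus O_\infty$. $\Box$

\end{document}
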